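\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon_{in}}

\title{\bf Convergence of minimax clustering using a squared norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax clustering builds a space-filling design by running Lloyd's algorithm with $q$-th powers of distances. The main theorem of Mak and Joseph says that, for $N$ sample points in $\R^p$ and $n\le N^{1/2}$ design points, the method terminates, needs $O(N^{3/2}p\sqrt{q-1}\log(1/\eps))$ work per iteration, and is locally optimal under exact updates. We give a short proof of these three conclusions. It rests on one second derivative: half the squared $\ell_q$-norm of the distances to $m$ points has curvature between $1$ and $(q-1)m^{2/q}$, wherever the points lie. Two repairs are needed, because the theorem is false as printed. The step size and momentum of the inner solver must be changed, and for general samples the iteration count $N^n$ must read $n^N$ unless a small stopping tolerance is allowed. Counterexamples justify both repairs. The proof covers every $q\ge2$ and lowers the factor $N^{3/2}$ in the cost of the center updates to $N^{1+1/q}$.
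\end{abstract}

\section{Introduction}

A \textit{minimax design} on a region $\X\subseteq\R^p$ consists of $n$ points placed so that the worst-covered location in $\X$ is as close to one of them as possible \citep{JMY}. Such designs are used in computer experiments and in sensor placement, but they are hard to compute. \citet{MJ} approximate $\X$ by a sample of size $N$, and the largest distance by a $q$-th power mean. They then alternate two steps in the manner of \citet{Lloyd}, and call the method \textit{minimax clustering}.

Their Theorem 3 is the main guarantee for the method. Termination and local optimality follow the classical pattern for $k$-means, so the substance of the theorem is its bound on the work per iteration. Their argument for this bound is the only one we know of. It estimates the largest and the smallest curvature of a cluster's cost separately, over the convex hull of the cluster. Both estimates depend on the data, and a further argument is needed to compare them.

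We first raise the cluster's cost to the power $2/q$. This changes neither the minimizer nor the direction of the gradient. The curvature, however, now lies between two explicit constants on all of $\R^p$, and no comparison is needed. The same calculation shows that the center exists and is unique.

What we prove is a corrected form of their theorem. The printed form cannot be proved, since the printed inner solver does not meet the claimed work bound. We obtain that bound in full, with an absolute constant, by changing two scalars in the solver.

Section 2 reviews the original analysis and shows why repairs are needed. Section 3 states the algorithm and the results, and Section 4 describes their limits. Appendix A contains the complete proof. Appendix B verifies the counterexamples and plays no part in that proof.

\section{Background and motivation}

Throughout, $q\ge2$ is real, $\|\cdot\|$ is the Euclidean norm, and $\X$ is convex with diameter at most $\Delta>0$. Arithmetic operations, comparisons and real powers have unit cost.

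\begin{definition}[\citealp{MJ}]
A $C_q$-center of $\Z=\{z_i\}_{i=1}^m\subseteq\R^p$ is a minimizer of
\[
D_q(z)=\frac1{mq}\sum_{i=1}^m\|z-z_i\|^q .
\]
A point $z$ is $\eps$-accurate if $D_q(z)-\min D_q<\eps$.
\end{definition}

Fix a sample $y_1,\dots,y_N\in\X$. The clustering objective for a design $\M=(\mu_1,\dots,\mu_n)$ and an assignment $\gamma:\{1,\dots,N\}\to\{1,\dots,n\}$ is\footnote{This is problem (7) of \citet{MJ}, where $\|\cdot\|_2^q$ is misprinted as $\|\cdot\|_q^2$.}
\[
E(\gamma,\M)=\frac1N\sum_{j=1}^N\|y_j-\mu_{\gamma(j)}\|^q .
\]
An iteration of minimax clustering assigns each $y_j$ to a nearest design point, and then moves each design point to an $\eps$-accurate center of its cluster. As in the original proof, a pair $(\gamma,\M)$ is \textit{locally optimal} if each of $\gamma$ and $\M$ minimizes $E$ when the other is held fixed.

\subsection{Existing analyses}

Theorem 3 of \citet{MJ} makes three claims. The loop ends within $N^n$ iterations. If $n\le N^{1/2}$, one iteration costs
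\begin{equation}\label{eq:claim}
O\Big(N^{3/2}p\sqrt{q-1}\,\log\frac1{\eps}\Big).
\end{equation}
With exact centers, the output is locally optimal. The centers are computed by accelerated gradient descent, started with $u_0=w_0$ at the cluster mean:
\begin{equation}\label{eq:old}
u_{t+1}=w_t-\nabla D_q(w_t)/\bar\beta,\qquad w_{t+1}=u_{t+1}+b_t(u_{t+1}-u_t).
\end{equation}
Here $\bar\beta=\frac{q-1}{m}\max_j\sum_i\|z_j-z_i\|^{q-2}$. The momentum sequence has $b_0=0$, $0<b_t<1$ for $t\ge1$, and $b_t\to1$.

The original proof has four stages. A composition lemma gives strict convexity of $D_q$. An extreme-point lemma and two eigenvalue estimates then bound its condition number on $\mathrm{conv}(\Z)$ by $(q-1)\kappa_{q-2}$ for $q\ge4$, where $\kappa_q=\max_jD_q(z_j)/\min D_q$. A rate of Nesterov turns this into a step count. Finally, $\kappa_q$ is bounded by $m+1$. The last stage applies the triangle inequality to $q$-th powers and is invalid: for $\Z=\{-1,1\}$ we have $\kappa_q=2^{q-1}$.

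Several of our ingredients are standard. The smoothness of squared $\ell_q$-norms is classical, and our upper curvature bound is the calculation in \citet[Example 3.2; see also Proposition 3.5]{JN}. What we add is the lower bound for distances to a point set, and its use in the analysis of this algorithm. The constant-momentum method is due to \citet[Section 2.2]{Nes}; we include the usual potential-function proof of its rate (see \citealp{BG}). The arguments for termination and local optimality are those for $k$-means \citep{SI}, which Mak and Joseph also follow. The iteration bound under a positive tolerance is a familiar telescoping argument, found for $k$-means in \citet{PJL}.

\subsection{Motivating examples}

The first example shows that \eqref{eq:claim} fails for the solver \eqref{eq:old}, whatever proof is attempted.

\begin{proposition}\label{prop:inner}
(i) Let $\Z=\{0,\frac12,\frac34\}$, $q\ge34$ and $\eps=(3/8)^q/q$. No iterate of \eqref{eq:old} with $t\le\frac1{10}(3/2)^{q/2-1}$ is $\eps$-accurate.

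(ii) Fix $q\ge4$, and let $\Z$ consist of $k$ copies of $0$ and one copy of $1$. For large $k$, the iterates of \eqref{eq:old} satisfy $\limsup_t\,(D_q(w_t)-\min D_q)^{1/t}\ge1-2k^{-2/3}$.
\end{proposition}

The points in (i) are the first three Sobol' points in Gray-code order, so they form a sample of the kind used by Mak and Joseph. On this sample, with $n=1$, the bound \eqref{eq:claim} would allow only $O(q^{3/2})$ work. Part (ii) shows that a constant $C$ depending on $q$ does not restore the guarantee. Accuracy from step $C\sqrt k\log(1/\eps)$ onward would make the upper limit at most $\exp(-1/(C\sqrt k))$, which is below $1-2k^{-2/3}$ for large $k$.

The second example concerns $N^n$. In the original proof this number counts the assignments, of which there are actually $n^N$. The difference matters.

\begin{proposition}\label{prop:outer}
For every $q\ge2$ and integer $k\ge0$, there are $N=12k+8$ sample points and $n=2$ initial design points in $[0,1]^{3k+3}$ for which minimax clustering, run with exact centers until no point moves, takes at least $2^k$ iterations. This exceeds $N^n$ for $k\ge16$.
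\end{proposition}

The construction adapts a known device, in which a finished run is detected, reset and repeated. See \citet{AV} for $k$-means with many clusters, and \citet{GM} for exponentially long runs of symmetric threshold networks.

\section{Methodology}

We first specify the algorithm, and then state the results for one center and for the whole loop.

\subsection{Minimax clustering}

For a cluster $\Z=\{z_i\}_{i=1}^m$, put
\[
\rho(z)=\Big(\sum_{i=1}^m\|z-z_i\|^q\Big)^{1/q},\qquad F(z)=\tfrac12\rho(z)^2,\qquad L=(q-1)m^{2/q}.
\]
Then $D_q=(2F)^{q/2}/(mq)$ is a convex, strictly increasing function of $F$. Where $\rho>0$,
\begin{equation}\label{eq:grad}
\nabla F(z)=\rho(z)^{2-q}\sum_{i=1}^m\|z-z_i\|^{q-2}(z-z_i),
\end{equation}
and $\nabla F=0$ where $\rho=0$. Thus $\nabla F$ is a positive multiple of $\nabla D_q$, and it costs $O(mp)$ work. With $\theta=L^{-1/2}$ and $u_0=w_0$ at the cluster mean, we replace \eqref{eq:old} by
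\begin{equation}\label{eq:new}
u_{t+1}=w_t-\nabla F(w_t)/L,\qquad w_{t+1}=u_{t+1}+\frac{1-\theta}{1+\theta}(u_{t+1}-u_t).
\end{equation}
Only the step size and the momentum have changed.

\begin{algorithm}[ht]
\caption{Minimax clustering, from an initial design in $\X$}\label{alg}
\begin{algorithmic}[1]
\Repeat
\State Assign each $y_j$ to a nearest design point.
\For{each nonempty cluster}
\State Run \eqref{eq:new} for $T=\lceil\sqrt L\,\log(2+\Delta^q/\eps)\rceil$ steps.
\State Move the design point of this cluster to $u_T$.
\EndFor
\Until{these moves fail to lower $E$ by more than $\delta$.}
\end{algorithmic}
\end{algorithm}

Mak and Joseph leave the convergence test unspecified. Algorithm \ref{alg} makes it explicit through a tolerance $\delta\ge0$, and has no cap on the number of iterations. With exact centers and $\delta=0$, it stops precisely when no design point moves.

\subsection{Convergence results}

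\subsubsection{Computing $C_q$-centers}

The whole analysis rests on the following estimate.

\begin{theorem}\label{thm:hess}
For every $\Z$ and every $z\in\R^p$, we have $I\preceq\nabla^2F(z)\preceq LI$. Consequently, the $C_q$-center exists, is unique, and lies in $\mathrm{conv}(\Z)$.
\end{theorem}

Neither constant depends on the positions of the points. The bounds also hold outside $\mathrm{conv}(\Z)$, so there is no need to track where momentum carries the iterates.

\begin{corollary}\label{cor}
For every cluster, the point $u_T$ in Algorithm \ref{alg} is $\eps$-accurate.
\end{corollary}

\subsubsection{Correctness and running time of minimax clustering}

\begin{theorem}\label{thm:main}
For every $q\ge2$ and every sample in $\X$, Algorithm \ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] With exact or inexact centers, it stops within $1+n^{N-1}$ iterations, which is at most $n^N$ for $n\ge2$. If $\delta\ge\Delta^qN^{-n}$, it also stops within $N^n$ iterations.
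\item[(b)] The work per iteration is, with an absolute constant,
\[
O\Big(Nnp+N^{1+1/q}\,p\sqrt{q-1}\,\log\big(2+\Delta^q/\eps\big)\Big).
\]
In particular, \eqref{eq:claim} holds when $n\le N^{1/2}$ and $\eps\le\min(1/2,\Delta^{-q})$.
\item[(c)] With exact centers and $\delta=0$, the output is locally optimal. If, in addition, every $y_j$ has a unique nearest design point, the design is a local minimizer of $\M\mapsto\min_\gamma E(\gamma,\M)$.
\end{enumerate}
\end{theorem}

Three comments are in order. First, the proof of (a) uses only that the computed center is a function of the cluster, so (a) and (c) do not rely on our change of solver. The tolerance that gives $N^n$ is tiny: for $N=10^5$ and $n=20$, as in the original simulations, it is $10^{-100}\Delta^q$.

Second, $\Delta^q$ appears in (b) because $\eps$ is an absolute error in a quantity that scales as length to the power $q$. It accounts for the initial error, which the notation in \eqref{eq:claim} suppresses.

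Third, the last sentence of (c) goes beyond the original claim, and its hypothesis cannot be dropped. The design $(0,2)$ with clusters $\{-1,1\}$ and $\{2\}$ is locally optimal, yet moving the second point slightly to the left lowers $\min_\gamma E$. \citet{LMT} study such failures for $k$-means.

\section{Discussion}

Working with the squared norm reduces the analysis of minimax clustering to one curvature bound and standard arguments. Two limits should be noted. The sample in Proposition \ref{prop:outer} is not a Sobol' set, and we do not decide whether $N^n$ iterations happen to suffice for Sobol' samples when $\delta=0$. Also, $L$ is a worst-case constant. We neither need nor prove the data-dependent step count in Corollary 1 of \citet{MJ}, which can be smaller than ours for large, evenly spread clusters. An adaptive step size may give the benefits of both.

\begin{thebibliography}{99}
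\setlength{\itemsep}{0pt}
\bibitem[Arthur and Vassilvitskii(2006)]{AV} Arthur, D. and S. Vassilvitskii (2006). How slow is the $k$-means method? \textit{Proceedings of the 22nd Symposium on Computational Geometry}, 144--153.
\bibitem[Bansal and Gupta(2019)]{BG} Bansal, N. and A. Gupta (2019). Potential-function proofs for gradient methods. \textit{Theory of Computing} 15(4), 1--32.
\bibitem[Goles and Mart\'inez(1989)]{GM} Goles, E. and S. Mart\'inez (1989). Exponential transient classes of symmetric neural networks for synchronous and sequential updating. \textit{Complex Systems} 3, 589--597.
\bibitem[Johnson et~al.(1990)]{JMY} Johnson, M. E., L. M. Moore, and D. Ylvisaker (1990). Minimax and maximin distance designs. \textit{Journal of Statistical Planning and Inference} 26, 131--148.
\bibitem[Juditsky and Nemirovski(2008)]{JN} Juditsky, A. and A. Nemirovski (2008). Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813.
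\bibitem[Li et~al.(2025)]{LMT} Li, M., M. R. Metel, and A. Takeda (2025). Modified K-means algorithm with local optimality guarantees. arXiv:2506.06990.
\bibitem[Lloyd(1982)]{Lloyd} Lloyd, S. (1982). Least squares quantization in PCM. \textit{IEEE Transactions on Information Theory} 28, 129--137.
\bibitem[Mak and Joseph(2016)]{MJ} Mak, S. and V. R. Joseph (2016). Minimax and minimax projection designs using clustering. arXiv:1602.03938.
\bibitem[Nesterov(2004)]{Nes} Nesterov, Y. (2004). \textit{Introductory Lectures on Convex Optimization}. Kluwer.
\bibitem[Pokojovy et~al.(2026)]{PJL} Pokojovy, M., J. M. Jobe, and S. Lacoste-Julien (2026). Lloyd's $K$-means clustering algorithm is Frank-Wolfe in disguise. arXiv:2607.25190.
\bibitem[Selim and Ismail(1984)]{SI} Selim, S. Z. and M. A. Ismail (1984). K-means-type algorithms: a generalized convergence theorem and characterization of local optimality. \textit{IEEE Transactions on Pattern Analysis and Machine Intelligence} 6, 81--87.
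\end{thebibliography}

\appendix

\section{Proofs}

\subsection*{Proof of Theorem \ref{thm:hess}}

If all the $z_i$ coincide, then $\nabla^2F=m^{2/q}I$. Otherwise $\rho>0$ everywhere, and $F$ is twice continuously differentiable because $q\ge2$. Fix $z$ and a unit vector $e$. Put $a_i=\|z-z_i\|/\rho(z)$, so that $\sum_ia_i^q=1$. Let $s_i$ be the cosine of the angle between $e$ and $z-z_i$, with $s_i=0$ if $z=z_i$, and read $0^0$ as $1$. Differentiating \eqref{eq:grad} gives
\[
e^T\nabla^2F(z)\,e=\sum_ia_i^{q-2}+(q-2)\Big[\sum_ia_i^{q-2}s_i^2-\Big(\sum_ia_i^{q-1}s_i\Big)^2\Big].
\]
The bracket is nonnegative by Cauchy--Schwarz, since $\sum_ia_i^q=1$. It is at most $\sum_ia_i^{q-2}$, since $s_i^2\le1$. Both bounds now follow from
\[
1=\sum_ia_i^q\le\sum_ia_i^{q-2}\le m^{2/q},
\]
which holds by $a_i\le1$ and H\"older's inequality. Being strongly convex, $F$ has exactly one minimizer, and hence so does $D_q$. Setting \eqref{eq:grad} to zero expresses it as a weighted average of the $z_i$. \qed

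\subsection*{Proof of Corollary \ref{cor}}

We use Nesterov's standard rate, whose proof is included for completeness.

\begin{lemma}\label{lem:nes}
If $I\preceq\nabla^2F\preceq LI$ on $\R^p$ and $c$ minimizes $F$, then \eqref{eq:new} satisfies
\[
F(u_t)-F(c)\le2(1-\theta)^t\big(F(u_0)-F(c)\big).
\]
\end{lemma}

\begin{proof}
Translate so that $c=0$. Put $g=\nabla F(w_t)$ and $v_t=w_t+(w_t-u_t)/\theta$. By \eqref{eq:new} and the upper curvature bound,
\[
v_{t+1}=(1-\theta)v_t+\theta w_t-\theta g,\qquad F(u_{t+1})\le F(w_t)-\tfrac12\theta^2\|g\|^2 .
\]
Expand $\|v_{t+1}\|^2$ in $g$, and use the convexity of $\|\cdot\|^2$ and then the lower curvature bound:
\begin{align*}
F(u_{t+1})+\tfrac12\|v_{t+1}\|^2
&\le(1-\theta)\big[F(w_t)+g^T(u_t-w_t)+\tfrac12\|v_t\|^2\big]\\
&\qquad+\theta\big[F(w_t)-g^Tw_t+\tfrac12\|w_t\|^2\big]\\
&\le(1-\theta)\big[F(u_t)+\tfrac12\|v_t\|^2\big]+\theta F(0).
\end{align*}
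So $F(u_t)-F(0)+\frac12\|v_t\|^2$ contracts by the factor $1-\theta$ at each step. Initially $v_0=u_0$, and $\frac12\|u_0\|^2\le F(u_0)-F(0)$.
\end{proof}

Let $\eta=2/(2+\Delta^q/\eps)<1$. Theorem \ref{thm:hess}, Lemma \ref{lem:nes} and the choice of $T$ give
\[
F(u_T)\le(1-\eta)F(c)+\eta F(u_0).
\]
Since $D_q$ is a convex increasing function of $F$, the same inequality holds for $D_q$. The mean $u_0$ is within $\Delta$ of every $z_i$, so $D_q(u_T)-D_q(c)\le\eta D_q(u_0)\le\eta\Delta^q/q<\eps$. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

(a) Reassignment never raises $E$, so every iteration that does not stop the loop lowers $E$ by more than $\delta$. The value of $E$ after an iteration depends only on the partition of the sample into clusters. These iterations therefore have distinct partitions. There are at most $n^{N-1}$ partitions, since the cluster of $y_1$ may be given label $1$. Also $E\ge0$, and initially $E\le\Delta^q$. Hence, if $\delta\ge\Delta^qN^{-n}$, there are fewer than $N^n$ such iterations.

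(b) Assigning the points and evaluating $E$ cost $O(Nnp)$. One step of \eqref{eq:new} on all clusters together costs $O(Np)$. Each cluster has $\sqrt L\le N^{1/q}\sqrt{q-1}$, which bounds $T$ and gives the first estimate; Corollary \ref{cor} supplies the accuracy. For the second, use $1/q\le1/2$ and $2+\Delta^q/\eps\le2+\eps^{-2}\le\eps^{-3}$.

(c) Centers are unique, so an exact update that moves any point lowers $E$. Hence the last update moves nothing. The final assignment is then optimal for the final design, and the design is optimal for the assignment. If nearest design points are unique, the same assignment is optimal for all nearby designs, so none of them has a smaller value of $\min_\gamma E$. \qed

\section{Counterexamples to the printed statement}

\subsection*{Proof of Proposition \ref{prop:inner}}

(i) Here $u_0=20/48$ and $\bar\beta\ge(3/4)^{q-2}$. On $[\frac14,\frac12]$ we have $|D_q'|\le2^{1-q}$, so $|D_q'|/\bar\beta\le h:=(2/3)^{q-2}$. As long as $w_0,\dots,w_{t-1}$ lie in this interval, \eqref{eq:old} gives $|u_t-u_{t-1}|\le th$. Thus $u_t$ and $w_t$ are within $2t^2h$ of $u_0$. By induction, they lie in $[\frac{19}{48},\frac{21}{48}]$ whenever $t^2h\le1/100$. On that interval $D_q\ge(19/48)^q/(3q)\ge2\eps$, because $(19/18)^{34}>6$. However, $\min D_q\le D_q(3/8)\le\eps$.

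(ii) Now the center is $c=1/(1+k^{1/(q-1)})$, and $\bar\beta=(q-1)k/(k+1)$. For large $k$, the function
\[
D_q''(z)/\bar\beta=|z|^{q-2}+|1-z|^{q-2}/k
\]
takes values in $(0,1)$ on $J=[-\frac12,\frac12]$. Its value $a$ at $c$ is at most $2k^{-2/3}$. If $w_t\in J$, then $u_{t+1}-c=(1-a_t)(w_t-c)$, where $a_t$ is the value of this function at a point between $w_t$ and $c$. So $u_{t+1}\in J$, and smoothness and convexity give
\[
D_q(u_{t+1})+\tfrac12\bar\beta(u_{t+1}-u_t)^2\le D_q(u_t)+\tfrac12\bar\beta(w_t-u_t)^2 .
\]
Since $w_0=u_0$ and $|w_t-u_t|\le|u_t-u_{t-1}|$, the left side is inductively at most $D_q(u_0)=O(1/k)$. For large $k$ this forces $w_{t+1}\in J$, so the iterates never leave $J$.

The errors $e_t=u_t-c$ therefore satisfy
\[
e_{t+1}=(1-a_t)\big((1+b_{t-1})e_t-b_{t-1}e_{t-1}\big).
\]
We have $e_1\ne0$, and the recursion is invertible for $t\ge2$, so $(e_t,e_{t-1})$ never vanishes. If $e_t\to0$, the matrices of the recursion converge to a matrix with two distinct complex eigenvalues of modulus $\sqrt{1-a}$. In the norm given by its eigenbasis, the ratio of successive norms of $(e_t,e_{t-1})$ tends to $\sqrt{1-a}$. Thus $\limsup_t|e_t|^{2/t}\ge1-a$, and this also holds if $e_t\not\to0$. The claim follows because $|w_t-c|\ge|e_{t+1}|$ and $D_q''>0$ on $J$. \qed

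\subsection*{Proof of Proposition \ref{prop:outer}}

Given a symmetric matrix $A$ and a vector $b$, call $Ax+b$ the \textit{field} at $x\in\{0,1\}^d$. Start from $x^0=0$, and set $x^{t+1}_i=1$ exactly when $(Ax^t+b)_i>0$.

\begin{lemma}\label{lem:net}
For $d=3k+1$, there are a positive definite $A$ and a vector $b$ such that $x^t$ first equals $\one=(1,\dots,1)$ at a time $\tau\ge2^k$ and then stays there, and no coordinate of the field vanishes along the run.
\end{lemma}

\begin{proof}
For $k=0$, take $A=b=1$. Given $A,b,\tau$, add three bits $\alpha_1,\alpha_2,\alpha_3$. Write $|x|=\sum_ix_i$, and use the fields
\begin{align*}
x&:\quad Ax+b+(h\alpha_1-K\alpha_2+K\alpha_3)\one,\\
\alpha_1&:\quad h(|x|-d+\tfrac12)+M\alpha_1+H\alpha_2,\\
\alpha_2&:\quad -K|x|+H(\alpha_1-\tfrac12)+M\alpha_2+H\alpha_3,\\
\alpha_3&:\quad K|x|+H(\alpha_2-\tfrac12)+M\alpha_3 .
\end{align*}
Choose $h>0$ and $K$ with $h<|(Ax^t+b)_i|<K-h$ for all $i,t$, and then choose $H>2Kd$. The new matrix is symmetric, and by the Schur complement it is positive definite for large $M\ge H$. A new bit stays on once it is on.

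The new bits remain off up to time $\tau$, when $x=\one$. They then turn on in order, at times $\tau+1$, $\tau+2$ and $\tau+3$. The vector $x$ equals $\one$ through time $\tau+2$, and the term $-K\alpha_2$ resets it to $0$ at time $\tau+3$. From then on the two terms in $K$ cancel, and $x$ repeats its run. All bits first equal $1$ at time $2\tau+3$, and no field vanishes on the way.
\end{proof}

Put $s^t=(1,2x^t-\one)\in\{\pm1\}^{d+1}$, $r=A\one+2b$ and $G=\left(\begin{smallmatrix}M'&r^T\\ r&A\end{smallmatrix}\right)$. For large $M'$, the matrix $G$ is positive definite and $s^{t+1}=\mathrm{sign}(Gs^t)$, with no zero coordinates. Write $G$ as the Gram matrix of $v_0,\dots,v_d\in\R^{d+1}$, and let $\bar v^t=\frac1{d+1}\sum_js^t_jv_j$. Then $v_j^T\bar v^t$ has sign $s_j^{t+1}$.

Take as the sample the $4(d+1)=12k+8$ points $(\pm v_j,\pm R)\in\R^{d+2}$. Let $\Z_t$ be the cluster $\{(s^t_jv_j,\pm R):0\le j\le d\}$, whose complement is $-\Z_t$. By symmetry and uniqueness, their centers are $\pm(c_t,0)$ for some $c_t$. By \eqref{eq:grad}, $c_t$ is an average of the points $s^t_jv_j$, with weights proportional to
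\[
\big(R^2+\|c_t-s^t_jv_j\|^2\big)^{(q-2)/2}.
\]
Hence $c_t\to\bar v^t$ as $R\to\infty$. For large $R$, therefore, $v_j^Tc_t$ has sign $s_j^{t+1}$ for all $j$ and all $t\le\tau$. In other words, the design $\pm(c_t,0)$ produces the clusters $\pm\Z_{t+1}$, without ties.

Started from $\pm(c_0,0)$, the algorithm thus passes through the distinct assignments given by $\Z_1,\dots,\Z_\tau$, and takes at least $\tau\ge2^k$ iterations. Scaling and translating places the configuration in the unit cube. \qed

\end{document}
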